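# Exp-concave optimization from two loss values per round, without gradient bounds. Application to universal portfolios.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to powers of $\log d$, the minimax regret of online exp-concave optimization in dimension $d$ when each loss is observed at two points only. No bound is assumed on the losses or on their gradients. A convexified version of exponential weights has expected regret $O(\alpha^{-1}d^{5/2}\log(ed)\log(edT))$ on every convex body, and an adaptive adversary can force $\Omega(\alpha^{-1}d^{5/2}\log T/\log^9 d)$ on an explicit one. In particular, universal portfolio selection with arbitrary price relatives admits logarithmic regret when the investor sees only the total returns of two portfolios. The exponent $5/2$ is optimal for that problem too.

## 1 Introduction

Let $\mathcal K$ be a convex body of $\mathbb R^d$. At each round $t$ an adversary selects a loss $\ell_t$, and the learner selects two points $y_t,y_t'\in\mathcal K$ and observes $\ell_t(y_t)$ and $\ell_t(y'_t)$. This is the two-point model of Agarwal et al. (2010), in which both points are charged:
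$$
Regret_T(x)=\sum_{t=1}^T\Big(\frac{\ell_t(y_t)+\ell_t(y_t')}2-\ell_t(x)\Big),\qquad x\in\mathcal K .
$$
We assume only that $e^{-\alpha\ell_t}$ is concave. The leading example is the portfolio problem of Cover (1991), where $\mathcal K$ is the simplex, $\alpha=1$ and $\ell_t(x)=-\log(p_t^\top x)$ for a vector $p_t\ge0$ of price relatives.

With full information, exp-concavity alone gives regret $O(\alpha^{-1}d\log T)$, however large the gradients are (Hazan et al., 2007). Does it still give logarithmic regret with two values per round, and at what cost in the dimension? To our knowledge both questions were open, even for portfolios. We answer them. Writing $\mathcal R_T(\mathcal K,\alpha)$ for the minimax expected regret, we prove that for large $d$ and all $T\ge d^{100}$,
$$
c\,\frac{d^{5/2}\log T}{\alpha\log^9d}\ \le\ \sup_{\mathcal K}\mathcal R_T(\mathcal K,\alpha)\ \le\ C\,\frac{d^{5/2}\log d\,\log T}{\alpha}. \tag{1}
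$$
Two-point feedback thus costs a factor $d^{3/2}$ relative to full information. This is more than the factor $d$ by which it inflates the variance of a gradient estimate.

Section 3 gives the upper bound, for all $d$ and $T$. The curvature of an exp-concave loss lies along its unobserved gradient, so it has to be estimated. The estimates are not convex and destroy the log-concavity of exponential weights. Yet log-concavity is what replaces a gradient bound. We restore it through the Cramér transform of the weights.

Section 4 gives the lower bound, first for portfolios and then for long horizons. We build a volatile market in which one hidden portfolio gains $d^{-1/2}$ per informative day at almost no risk. Each such day leaks about $d^{-2}$ nats on this portfolio, which therefore stays hidden for about $d^3$ of them.

For Lipschitz losses, two-point feedback gives regret of order $\sqrt{dT}$ (Duchi et al., 2015; Shamir, 2017), and logarithmic regret under strong convexity (Agarwal et al., 2010; Yu et al., 2026; Ye, 2026). With $d+1$ queries, Agarwal et al. (2010) recover the full-information rates for smooth losses. The portfolio loss satisfies none of these assumptions. For bounded convex losses, one query gives $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Under full information the minimax portfolio regret is of order $d\log T$ (Ordentlich and Cover, 1998). Fast algorithms that dispense with gradient bounds were found by Luo et al. (2018) and Jézéquel et al. (2022), among others, and they observe the whole vector $p_t$.

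## 2 Preliminaries and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for its balls and $\mathbf e_i$ for the basis vectors. The letters $c,C$ denote positive universal constants. All selections of optimizers are taken measurable. Longer proofs are in Appendix A, and the classical facts we use are stated in Appendix B.

**Definition 1 (Two-point game).** At round $t$ the adversary chooses $\ell_t$, possibly at random and as a function of the earlier rounds. Without seeing it, the learner draws the pair $(y_t,y_t')$ and then observes the two values. We set $\mathcal R_T(\mathcal K,\alpha)=\inf_{\rm learner}\sup_{\rm adversary}\sup_{x\in\mathcal K}\mathbb E[Regret_T(x)]$, under the following conditions.

**(H1)** The set $\mathcal K\subset\mathbb R^d$ is convex and compact, with non-empty interior.

**(H2)** Each function $e^{-\alpha\ell_t}:\mathcal K\to[0,\infty)$ is concave and not identically zero.

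Under **(H2)**, $\ell_t$ is convex and finite in the interior of $\mathcal K$. Rescaling the losses, we take $\alpha=1$ in all proofs. The game is affine invariant. For the upper bound we may therefore assume, by John's theorem, that $B(0,1)\subset\mathcal K\subset B(0,d)$.

Put $\epsilon=1/(3T)$ and let $\mathcal X$ be a maximal $\epsilon$-separated subset of $(1-\epsilon)\mathcal K$. Its convex hull $\mathcal P$ has non-empty interior, and $|\mathcal X|\le(1+2d/\epsilon)^d$.

**Proposition 1.** For every $x\in\mathcal K$ there is $x^*\in\mathcal X$ with $Regret_T(x)\le Regret_T(x^*)+1$.

**Proof.** Take $x^*$ within distance $\epsilon$ of $(1-\epsilon)x$. Then $x^*\in(1-\epsilon)x+\epsilon\mathcal K$, so $e^{-\ell_t(x^*)}\ge(1-\epsilon)e^{-\ell_t(x)}$. ∎

## 3 Convexified exponential weights achieve logarithmic regret

### 3.1 Surrogate losses

Define
$$
\omega(r)=\min(r^2,|r|),\qquad \chi(r)=r-\omega(r)/4 .
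$$
The function $\chi$ is increasing and $3/2$-Lipschitz, and $\log(1+r)\le\chi(r)$ for $r\ge-1$. Its second term will pay for the variance of the gradient estimates, as second-order surrogates do in van Erven and Koolen (2016) and Wintenberger (2024).

Randomizing the base point, as in Duchi et al. (2015), turns two values into one slope. Let $\rho=\epsilon^2/4$.

**Proposition 2.** Let $\ell$ satisfy **(H2)** with $\alpha=1$. Let $\bar x\in\mathcal P$, $e\in\mathbb R^d$ and $\delta>0$ with $\delta\|e\|\le\rho$. Draw $y$ uniformly in $B(\bar x,\rho)$ and put
$$
y'=y+\delta e,\qquad g=\nabla\ell(y),\qquad r(x)=g^\top(\bar x-x),\qquad \hat s=\frac{\ell(y)-\ell(y')}\delta .
$$
Almost surely, for all $x\in\mathcal K$,
$$
\|g\|\le 2/\epsilon,\qquad r(x)\ge-2,\qquad \frac{\ell(y)+\ell(y')}2-\ell(x)\le\chi(r(x))+\epsilon .
$$
Moreover $\mathbb E|\hat s+g^\top e|\le 4d\delta\|e\|^2/(\epsilon\rho)$.

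**Proof.** At any interior point of differentiability $y$, concavity gives
$$
0\le e^{\ell(y)-\ell(x)}\le1+\nabla\ell(y)^\top(y-x).
$$
Since $B(\bar x,\epsilon)\subset\mathcal K$, it follows that $\ell$ is $2/\epsilon$-Lipschitz on $B(\bar x,\epsilon/2)$. Hence $|r(x)-g^\top(y-x)|\le\epsilon/2$ and $|\ell(y')-\ell(y)|\le\epsilon/2$, which gives the three inequalities.

By convexity, $0\le-\hat s-g^\top e\le(\nabla\ell(y')-\nabla\ell(y))^\top e$ almost surely. The laws of $y$ and $y'$ are at total variation distance at most $d\delta\|e\|/\rho$, which gives the last claim. ∎

### 3.2 A log-concave version of arbitrary weights

For weights $w:\mathcal X\to(0,\infty)$, set
$$
F_w(y)=\inf_{\theta\in\mathbb R^d}\sum_{x\in\mathcal X}w(x)e^{\theta^\top(x-y)},\qquad Z(w)=\int_{\mathcal P}F_w(y)\,dy .
$$
Thus $-\log F_w$ is the Cramér transform of $w$, and $F_w$ is log-concave whatever $w$ is. For $y$ interior to $\mathcal P$ the infimum is attained at a unique $\theta(y)$, and the law $\nu^w_y(x)\propto w(x)e^{\theta(y)^\top x}$ has mean $y$.

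Under $\mathbb E_w$, let $Y$ have density $F_w/Z(w)$, and let $X$ have conditional law $\nu_Y^w$. Then $Y$ is log-concave and $\mathbb E_w[X\mid Y]=Y$. The same transform, applied to the Lebesgue measure, is the entropic barrier of Bubeck and Eldan (2015). The relation between $Y$ and $X$ resembles the log-concave projection of Dümbgen et al. (2011).

**Proposition 3.**

1. If $\Psi$ is affine, then $Z(we^\Psi)=Z(w)\,\mathbb E_we^{\Psi(Y)}$.
2. For every $\Psi:\mathcal X\to\mathbb R$, we have $Z(we^\Psi)\le Z(w)\,\mathbb E_we^{\Psi(X)}$.
3. There is a law $\bar\nu$ on $\mathcal X$, independent of $w$, such that for $x^*\in\mathcal X$ and $\nu^*=(1-\epsilon)\delta_{x^*}+\epsilon\bar\nu$,
$$
D(w):=\log\frac{Z(w)}{\epsilon^d\,\mathrm{vol}\,\mathcal P}-\sum_x\nu^*(x)\log w(x)\ \ge0 .
$$

**Proof.** Shifting $\theta$ gives $F_{we^\Psi}=e^\Psi F_w$ for affine $\Psi$, which proves 1. For 2, evaluate the infimum defining $F_{we^\Psi}(y)$ at $\theta(y)$.

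For 3, let $\nu$ be any law on $\mathcal X$ with mean $y$. Since $w\ge\nu w$, Jensen's inequality gives $\log F_w(y)\ge\sum_x\nu(x)\log w(x)$. Apply this to $y=(1-\epsilon)x^*+\epsilon U$ and $\nu=(1-\epsilon)\delta_{x^*}+\epsilon\nu_U^{\mathbf 1}$, with $U$ uniform on $\mathcal P$. Average over $U$ by Jensen's inequality again, and take $\bar\nu=\mathbb E\,\nu_U^{\mathbf 1}$. ∎

Linear updates are therefore charged under the light-tailed variable $Y$, while non-convex updates remain available through $X$.

### 3.3 The regret analysis

The variable $X$ may have heavy tails, so we explore along a sequence of robust scatter matrices in the sense of Maronna (1976). Let $b$ be a small universal constant and put
$$
L=\log(ed),\qquad\eta=\frac{b^2}{d^{3/2}L},\qquad\beta_j=\frac{b^3}{dL^2(j+1)^2},\qquad\varsigma=\frac{\eta\epsilon^3}8 .
$$
Given $w$, let $\bar x$ and $\Sigma$ be the mean and covariance of $Y$. For $j\ge0$, let $M_j$ minimize
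$$
\mathbb E_w\log\big(1+(X-\bar x)^\top M(X-\bar x)\big)+\varsigma\,\mathrm{tr}M-\frac{4^{-j}}d\log\det M \tag{2}
$$
over positive definite matrices $M$. A minimizer exists by coercivity. Set
$$
q_j(x)=(x-\bar x)^\top M_j(x-\bar x),\qquad v_j(x)=\frac{M_j^{1/2}(x-\bar x)}{\sqrt{1+q_j(x)}} .
$$

---

**Algorithm 1: Convexified Exponential Weights**

**Initialization:** $w_1=\mathbf 1$.

**Probe:** At round $t$, compute the quantities above for $w=w_t$, and draw one of the following probes.

- *Linear probe*, with probability $1/2$. Draw $i$ uniformly in $\{1,\dots,d\}$ and set
$$e=\Sigma^{1/2}\mathbf e_i,\qquad\Psi(s,x)=2\eta d\,s\,\mathbf e_i^\top\Sigma^{-1/2}(x-\bar x).$$
- *Curvature probe* $j\ge0$, with probability $2^{-j-2}$. Draw $z\sim\mathcal N(0,I_d)$ and set
$$e=M_j^{-1/2}z/\sqrt d,\qquad\Psi(s,x)=-\beta_j\log(1+s^2)\big((z^\top v_j(x))^2-\|v_j(x)\|^2\big).$$

**Observe:** Let $\Lambda$ be a Lipschitz constant of $s\mapsto\Psi(s,x)$ valid for all $x\in\mathcal X$. Choose $\delta>0$ with $\delta\|e\|\le\rho$ and $4\Lambda d\delta\|e\|^2/(\epsilon\rho)\le\eta\epsilon$. Draw $y_t$ uniformly in $B(\bar x,\rho)$, independently of the probe. Query $y_t$ and $y'_t=y_t+\delta e$, and form $\hat s$ as in Proposition 2.

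**Recursion:** $w_{t+1}(x)=w_t(x)\exp\Psi(\hat s,x)$.

---

The curvature probe relies on Gaussian integration by parts, like the Hessian estimates of Lattimore and György (2023). The next result says that the two kinds of probe balance each other.

**Proposition 4.** Fix any $w$, and any $g$ such that $\|g\|\le2/\epsilon$ and $r(x)=g^\top(\bar x-x)\ge-2$ on $\mathcal K$. Let $s=-g^\top e$. Taking expectations over the probe,
$$
\mathbb E\log\frac{Z(we^{\Psi(s,\cdot)})}{Z(w)}\le\eta\epsilon,\qquad\qquad \mathbb E\,\Psi(s,x)\ge\eta\,\chi(r(x)),\quad x\in\mathcal X .
$$

**Theorem 5.** Under **(H1)** and **(H2)**, Algorithm 1 run on the losses $\alpha\ell_t$ satisfies, against every adaptive adversary and for every $x\in\mathcal K$,
$$
\mathbb E[Regret_T(x)]\le\frac C\alpha\,d^{5/2}\log(ed)\log(edT).
$$

## 4 The exponent 5/2 is optimal

### 4.1 Universal portfolios

Theorem 5 applies to the simplex, viewed in its affine hull, with no restriction on the non-zero vectors $p_t\ge0$. Its power of $d$ cannot be improved there.

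**Theorem 6.** For $d$ large enough and $T\ge d^6$, every two-point learner for the portfolio problem with $d$ assets satisfies
$$
\mathbb E[Regret_T(x)]\ge c\,d^{5/2}/\log^8d
$$
for some fixed portfolio $x$ and some adaptive market.

We assume $d=2k$, since an extra asset can duplicate another. Index the assets by $(i,\pm)$, $i\le k$, and rescale the simplex to $\mathcal S=\{a\ge0:\mathbf 1^\top a=k\}$. Every non-zero, non-negative affine function on $\mathcal S$ is the return function of some price relatives. Let $\mathcal V\subset\{0,1\}^d$ be the set of portfolios holding exactly one asset of each pair. The comparator $V$ will be uniform on $\mathcal V$.

The first ingredient lets the market keep the posterior of $V$ sub-gaussian by publishing a center. It rests on the optimality conditions of rate-distortion theory and of mixture likelihoods (Csiszár, 1974; Lindsay, 1983). See Eldan (2020) for related decompositions of measures.

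**Proposition 7.** For any law $p$ of $V$ on $\mathcal V$, there is a channel from $V$ to a finitely valued $m\in\mathrm{conv}\,\mathcal V$ such that, for all $\theta,m'\in\mathbb R^d$,
$$
\mathbb E[e^{\theta^\top(V-m)}\mid m]\le e^{2\|\theta\|^2},\qquad I(V;m)\le\tfrac18\big(\mathbb E\|V-m'\|^2-\mathbb E\|V-m\|^2\big).
$$
In particular $\mathbb E[V\mid m]=m$.

**Proof.** Put $f_m(v)=e^{-\|v-m\|^2/8}$. Maximize $\sum_vp(v)\log f(v)$ over the convex hull of $\{f_m:m\in\mathrm{conv}\,\mathcal V\}$, which is compact. By Carathéodory's theorem a maximizer has the form $f=\sum_j\pi_jf_{m_j}$, with finitely many distinct $m_j$ and $\pi_j>0$. Projecting $m$ on $\mathrm{conv}\,\mathcal V$ can only increase $f_m$, so $f$ is also optimal among mixtures with centers in $\mathbb R^d$.

First-order optimality gives $\sum_vp(v)f_m(v)/f(v)\le1$ for all $m$. Equality holds at each $m_j$, since the $\pi$-average of these sums is one. Output $m_j$ with probability $\pi_jf_{m_j}(V)/f(V)$. Its marginal probability is $\pi_j$, and the posterior is $pf_{m_j}/f$. The optimality inequality at $m_j+4\theta$ is the first claim. The second follows from
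$$
I(V;m)+\tfrac18\mathbb E\|V-m\|^2=-\mathbb E\log f(V)\le-\mathbb E\log f_{m'}(V).\qquad∎
$$

The information costs telescope when $m'$ is the previous center, so the market can recenter every day. The second ingredient is a trading day that favors $v$ and reveals little about it.

**Proposition 8.** Let $d$ be large. For $v\in\mathcal V$ and $m\in\mathrm{conv}\,\mathcal V$ such that $u=v-m$ satisfies $\|u\|^2\ge d/40$, there is a random positive affine function $\phi$ on $\mathcal S$ with the following properties.

1. For a number $\kappa_0\in[1/2500,1]$ depending only on $d$, and all $a\in\mathcal S$,
$$
\mathbb E\log\frac{\phi(v)}{\phi(a)}\ge\frac{\kappa_0}{\sqrt d}\Big(\frac1{200}-\frac{u^\top(a-m)}{3d}\Big).
$$
2. For $a,a'\in\mathcal S$, the pair $(\phi(a),\phi(a'))$ is a fixed function of a random vector $O$ whose law $P_v$ satisfies
$$
KL(P_v\|P_0)\le C\min\Big\{\log^2d,\ \log^6d\,\big((u^\top\Gamma u)^2+d^{-2}\big)\Big\}.
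$$
The law $P_0$ and the matrix $\Gamma\succeq0$ depend only on $(a,a',m)$. If $\|a'\|_\infty\le2$, then $\mathrm{tr}\,\Gamma\le C\log d/d$.

The function $\phi$ is made of $O(\log^2d)$ price spikes of decreasing sizes. Each spike partly cancels the effect of its predecessors on $v$, in the manner of feedback coding (Schalkwijk and Kailath, 1966).

### 4.2 Long horizons

Unbounded gradients allow the portfolio game to be replayed at smaller and smaller scales near a curved boundary. Let
$$
\mathcal K_d=\{(x,x')\in\mathbb R^k\times\mathbb R^k:\ x_i^2\le x'_i\le4,\ i\le k\},\qquad k=\lfloor d/2\rfloor,
$$
multiplied by a segment if $d$ is odd.

**Theorem 9.** For $d$ large enough and every $T\ge d^{100}$,
$$
\mathcal R_T(\mathcal K_d,\alpha)\ge c\,\frac{d^{5/2}\log T}{\alpha\log^9d}.
$$

Theorems 5 and 9 together give (1).

## 5 Conclusion and future works

Exp-concavity alone yields logarithmic regret from two values per round, and the worst-case coefficient of $\log T$ is $d^{5/2}/\alpha$ up to powers of $\log d$.

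Several questions remain. Algorithm 1 takes time exponential in $d$ and uses exact loss values. Its guarantee is in expectation for each fixed comparator. Our lower bounds use adaptive adversaries, and the rate against oblivious ones may be smaller. On the simplex our bounds differ by $\log T$ and powers of $\log d$, so we do not identify the coefficient of $\log T$ there for fixed $d$.

## A Proofs of the main results

### A.1 Proof of Proposition 4

Let $\Delta=\mathbb E_w[r(X)_-]\le2$ be the mean of the negative part of $r(X)$. Since $\mathbb E_wr(X)=0$ and $\mathbb E_w[X\mid Y]=Y$,
$$
\mathbb E_w|r(Y)|\le\mathbb E_w|r(X)|=2\Delta\le4. \tag{3}
$$
We show that the linear probe raises $\log Z$ by at most a multiple of $\Delta^2$, and that the curvature probes lower it by more.

**The linear probe.** By (3) and Fact B.1, $g^\top\Sigma g=\mathbb E_wr(Y)^2\le C\Delta^2$. Hence $|s|\le C$ and $\mathbb E s^2\le C\Delta^2/d$. The variable $\Psi(s,Y)$ is centered and log-concave, with variance $4\eta^2d^2s^2\le Cb^4$. For small $b$, Proposition 3.1 and Fact B.1 give, conditionally on this type of probe,
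$$
\mathbb E\log\frac{Z(we^\Psi)}{Z(w)}\le C\eta^2d\Delta^2=\frac{Cb^4\Delta^2}{d^2L^2}. \tag{4}
$$
Averaging over $i$ also gives $\mathbb E\,\Psi(s,x)=2\eta\,r(x)$.

**The scatter matrices.** Put
$$
h_j=-M_j^{-1/2}g,\qquad H_j=\|h_j\|/\sqrt d,\qquad r_j(x)=h_j^\top v_j(x)=\frac{r(x)}{\sqrt{1+q_j(x)}} .
$$
Since $\|v_j\|\le1$, we have $|r_j|\le\min(|r|,\sqrt dH_j)$. Stationarity in (2) reads
$$
\mathbb E_w\frac{(X-\bar x)(X-\bar x)^\top}{1+q_j(X)}+\varsigma I_d=\frac{4^{-j}}dM_j^{-1}.
$$
Taking the trace against $M_j$, and then evaluating both sides at $g$, we get
$$
\mathbb E_w\|v_j(X)\|^2\le4^{-j},\qquad \mathbb E_wr_j(X)^2+\varsigma\|g\|^2=4^{-j}H_j^2. \tag{5}
$$
By (3) and (5), $4^{-j}H_j^2\le4\sqrt dH_j+1$. Thus $H_j\le5\cdot4^j\sqrt d$ and
$$
\log(1+H_j^2)\le4L(j+1)\min(H_j,1). \tag{6}
$$

By (5), $\mathbb P_w(q_j(X)>1)\le2\cdot4^{-j}$. Almost surely there is therefore a first index $J$ with $q_J(X)\le1$, and $\mathbb P_w(J=j)\le8\cdot4^{-j}$. On $\{J=j\}$ we have $r(X)_-\le\min(2,\sqrt2|r_j(X)|)$. The Cauchy–Schwarz inequality and (5) give
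$$
\mathbb E_w[r(X)_-1_{\{J=j\}}]\le16\cdot4^{-j}\min(H_j,1).
$$
Sum over $j$ and use Cauchy–Schwarz again, with $\sum_j(j+1)^22^{-j}<\infty$:
$$
\Delta^2\le C\sum_{j\ge0}\frac{8^{-j}}{(j+1)^2}\min(H_j^2,1). \tag{7}
$$

**The curvature probe $j$.** The case $g=0$ is trivial. Otherwise $s=H_jN$, where $N=h_j^\top z/\|h_j\|$ is standard gaussian. Decomposing $z$ along $h_j$ gives
$$
\mathbb E\big[(z^\top v_j(x))^2-\|v_j(x)\|^2\mid N\big]=(N^2-1)\frac{r_j(x)^2}{dH_j^2}.
$$
Gaussian integration by parts gives
$$
\kappa_j:=\mathbb E[(N^2-1)\log(1+H_j^2N^2)]=\mathbb E\frac{2H_j^2N^2}{1+H_j^2N^2}\in\big[c\min(H_j^2,1),\,2\min(H_j^2,1)\big].
$$
Therefore
$$
\mathbb E\,\Psi(s,x)=-\frac{\beta_j\kappa_j\,r_j(x)^2}{dH_j^2}\ge-\frac{2\beta_j}d\min(r(x)^2,d)\ge-\frac{2\beta_0}{\sqrt d}\,\omega(r(x)). \tag{8}
$$
For $b\le1/4$ we have $\beta_0/\sqrt d\le\eta/4$. Averaging (8) with the linear probe proves the second claim.

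For the first claim we use $e^\Psi\le1+\Psi+\Psi^2e^{\Psi_+}$. By (6), for small $b$,
$$
e^{\Psi_+}\le(1+s^2)^{\beta_j}\le(1+H_j^2)^{\beta_j}(1+N^2)\le 3(1+N^2).
$$
Also $\log(1+s^2)\le(1+N^2)\log(1+H_j^2)$. Gaussian moments and (6) then give
$$
\mathbb E[\Psi^2e^{\Psi_+}]\le C\beta_j^2\log^2(1+H_j^2)\|v_j(x)\|^4\le\frac{Cb^3\beta_j}d\min(H_j^2,1)\|v_j(x)\|^2 .
$$
Apply Proposition 3.2, the identity in (8), and (5). For small $b$,
$$
\mathbb E\log\frac{Z(we^\Psi)}{Z(w)}\le-\frac{\beta_j4^{-j}}d\Big(\kappa_j-Cb^3\min(H_j^2,1)\Big)+2\varsigma\|g\|^2\le-\frac{c\beta_j4^{-j}}d\min(H_j^2,1)+\eta\epsilon .
$$
Multiply by $2^{-j-2}$, sum over $j$ using (7), and add half of (4). The expected increment of $\log Z$ is at most
$$
(Cb^4-cb^3)\frac{\Delta^2}{d^2L^2}+\eta\epsilon,
$$
where $c,C$ do not depend on $b$. This is at most $\eta\epsilon$ for small $b$. ∎

### A.2 Proof of Theorem 5

Fix $x^*\in\mathcal X$, and let $r_t$ be the function $r$ of Proposition 2 at round $t$. Condition on the past and on $\ell_t$. The gradient $g=\nabla\ell_t(y_t)$ is independent of the probe, so Proposition 4 applies to the exact slope $s$.

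By Proposition 2 and the choice of $\delta$,
$$
\mathbb E\max_{x\in\mathcal X}|\Psi(\hat s,x)-\Psi(s,x)|\le\eta\epsilon .
$$
The potential $D$ is $2$-Lipschitz in $\log w$ for the supremum norm. Hence, conditionally,
$$
\mathbb E\,D(w_{t+1})\le D(w_t)-\eta\,\mathbb E\sum_x\nu^*(x)\chi(r_t(x))+3\eta\epsilon .
$$
Since $D\ge0$ and $|r_t|\le4d/\epsilon$, all terms are integrable by induction, and we may sum over $t$. We have
$$
D(w_1)\le\log|\mathcal X|+d\log(1/\epsilon)\le Cd\log(edT).
$$
Using $\chi(r_t(x))\ge-5/2$ on the $\bar\nu$ part of $\nu^*$, we obtain
$$
(1-\epsilon)\,\mathbb E\sum_{t=1}^T\chi(r_t(x^*))\le\frac{Cd\log(edT)}\eta+2 .
$$
Propositions 1 and 2 conclude the proof. ∎

### A.3 Proof of Proposition 8

Note that $u\in[-1,1]^d$, that $\mathbf 1^\top u=0$, and that $\sigma^2:=\|u\|^2/(3d)\in[1/120,1/3]$. For a small universal constant $c_0$, put
$$
\theta=\frac{c_0}{\log d},\qquad\lambda=1+\frac\theta{480},\qquad n=\Big\lceil\frac{4\log d}{\log\lambda}\Big\rceil=O(\log^2d),\qquad h_l=\theta\lambda^{-l}.
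$$
Sums over $l$ run from $0$ to $n-1$. For large $d$ we have $\sum_lh_l\in[400,500]$.

**Construction.** Start from $R_0=-\sigma^2/\sqrt d$. Given the past, draw $(I_l,\tau_l)$ with density $(i,\tau)\mapsto1-R_l\tau u_i$ with respect to the uniform law on $\{1,\dots,d\}\times[0,1]$. Put $U_l=\tau_lu_{I_l}$, and let $R_{l+1}$ be $\lambda(R_l+\theta U_l)$ clipped to $[-1/2,1/2]$.

Independently, draw $\xi_l$ uniformly in $[-1,1]^d$ and $\zeta_l$ uniformly in $[4,5]$. Define
$$
\gamma_l=\tau_l\mathbf e_{I_l}+d^{-2}\xi_l,\qquad G=\sum_lh_l\gamma_l,\qquad W=\sum_lh_l\zeta_l,\qquad\phi(a)=W+G^\top(a-m).
$$
For $a\in\mathcal S$ we have $\|a-m\|_1\le d$ and $\gamma_l^\top(a-m)\ge-2$. So $\phi$ is positive.

**Clipping is rare.** The conditional mean of $U_l$ is $-\sigma^2R_l$. Put $\lambda'=\lambda(1-\theta\sigma^2)\in[0,1-\theta/160]$. Up to and including the first clipping, the unclipped value at step $l$ is
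$$
\lambda'^{\,l}R_0+\lambda\theta\sum_{j<l}\lambda'^{\,l-1-j}(U_j+\sigma^2R_j).
$$
The sum consists of bounded martingale differences whose squared coefficients add up to at most $C\theta$. By the Azuma–Hoeffding inequality, some clipping occurs with probability at most $2ne^{-c/\theta}$. This is at most $d^{-4}$ for small $c_0$.

Without clipping, the recursion telescopes:
$$
\sum_lh_lU_l=\lambda^{-n}R_n-R_0=\sigma^2/\sqrt d+O(d^{-4}).
$$
The terms $\xi_l$ add to $G^\top u$ a centered variable of size $O(1/d)$. Consequently
$$
\mathbb E[G^\top u]=\sigma^2/\sqrt d+O(d^{-4}),\qquad\mathbb E[(G^\top u)^2]=O(1/d). \tag{9}
$$

**Property 1.** The conditional mean of $\gamma_l$ is $\mathbf 1/(2d)-R_lu/(3d)$. Hence there is a scalar $\mu$ with $\mathbb E[G^\top(a-m)]=\mu\,u^\top(a-m)/(3d)$ for all $a\in\mathcal S$. Taking $a=v$ and using (9) gives $\mu=d^{-1/2}+O(d^{-4})$.

Since $|G^\top u|\le W/2$,
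$$
\log\frac{\phi(v)}{\phi(a)}\ge\frac{G^\top u-G^\top(a-m)}W-\Big(\frac{G^\top u}W\Big)^2 .
$$
The variable $W$ is independent of $G$. Property 1 follows for large $d$, with $\kappa_0=\mathbb E[1/W]$.

**The divergence bound.** Let $O=(O_l)_l$, where
$$
O_l=\big(\gamma_l^\top(a-a'),\ \zeta_l+\gamma_l^\top(a'-m)\big).
$$
Then $\sum_lh_lO_l=(\phi(a)-\phi(a'),\phi(a'))$. Let $P_0$ and $\mathbb E_0$ refer to independent uniform pairs $(I_l,\tau_l)$, and define
$$
\Phi(o)=\mathbb E_0[\tau_l\mathbf e_{I_l}\mid O_l=o],\qquad\Gamma=\mathbb E_0[\Phi\Phi^\top],\qquad\psi=u^\top\Phi,\qquad\psi_2(o)=\mathbb E_0[U_l^2\mid O_l=o].
$$
We have $|\psi|\le1$, $\mathbb E_0\psi=0$ and $\mathbb E_0\psi^2=Q:=u^\top\Gamma u$. Also $\psi_2\in[0,1]$ and $\mathbb E_0\psi_2=\sigma^2$.

Under $P_v$, let $\hat R_l$ and $S_l$ be the conditional means of $R_l$ and $R_l^2$ given $O_0,\dots,O_{l-1}$. The conditional density of $O_l$ with respect to its null law is $1-\hat R_l\psi\in[1/2,3/2]$. The chain rule and the bound of $KL$ by the chi-square divergence give
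$$
KL(P_v\|P_0)\le Q\sum_l\mathbb E\hat R_l^2\le n. \tag{10}
$$
By Bayes' rule, with $\psi$ and $\psi_2$ evaluated at $O_l$,
$$
\mathbb E[R_l+\theta U_l\mid O_0,\dots,O_l]=\frac{\hat R_l(1-\theta\psi_2)+(\theta-S_l)\psi}{1-\hat R_l\psi}
=\hat R_l(1-\theta\psi_2)+\psi\,\frac{\hat R_l^2(1-\theta\psi_2)+\theta-S_l}{1-\hat R_l\psi}.
$$
The last fraction has absolute value at most one, and $\mathbb E\psi(O_l)^2\le3Q/2$. Since the conditional density is at least $1/2$,
$$
\mathbb E[\hat R_l^2(1-\theta\psi_2)^2]\le(1-\theta\sigma^2/2)\,\mathbb E\hat R_l^2\le\lambda^{-2}\,\mathbb E\hat R_l^2 .
$$
Clipping changes $R_{l+1}$ by at most $d^{-2}$ in $L^2$. Thus
$$
\|\hat R_{l+1}\|_{L^2}\le\|\hat R_l\|_{L^2}+2\sqrt Q+d^{-2}.
$$
Inserting this in (10) gives
$$
KL(P_v\|P_0)\le nQ\big(d^{-1/2}+2n\sqrt Q+nd^{-2}\big)^2\le Cn^3(Q^2+d^{-2}).
$$

**The trace bound.** Assume $\|a'\|_\infty\le2$. Let $f_i$ be the null density of $O_l$ given $I_l=i$. Since $0\le\Phi_i(o)\le P_0(I_l=i\mid O_l=o)$,
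$$
\mathrm{tr}\,\Gamma\le\mathbb E_0\max_iP_0(I_l=i\mid O_l)=\frac1d\int\max_if_i .
$$
Given $\gamma_l$, the second coordinate of $O_l$ has density at most one and lies in $[2,8]$. If $a=a'$, we discard the first coordinate and the integral is at most $6$.

Otherwise divide the first coordinate by $\|a-a'\|_\infty$. Given $I_l=i$ it becomes $\tau z_i+d^{-2}\xi^\top z$ with $\|z\|_\infty=1$, which lies in $[-2,2]$. Its density is at most twice the density $f$ obtained with $\tau$ uniform on $[-1,1]$. As a convolution of centered uniform laws, $f$ is even and unimodal, so $f(s)\le1/(2|s|)$. One of these laws is uniform on $[-d^{-2},d^{-2}]$, so $f\le d^2/2$. Therefore
$$
\int\max_if_i\le6\int_{-2}^2\min(|s|^{-1},d^2)\,ds\le C\log d.\qquad∎
$$

### A.4 Proof of Theorem 6

**The market.** Let $T_0=\lfloor c_1d^6/\log^8d\rfloor$ for a small constant $c_1$. All losses vanish after round $T_0$. Draw $V$ uniformly in $\mathcal V$, and put $m_0=\mathbf 1/2$ and $A_0=1$. Round $t\le T_0$ proceeds as follows.

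1. Draw $m_t$ from $V$ through the channel of Proposition 7, applied to the law of $V$ given the history $\mathcal H_{t-1}$.
2. Put $u_t=V-m_t$ and $A_t=A_{t-1}1\{\|u_t\|^2\ge d/40\}$.
3. Toss an independent coin with success probability $d^{-3}$. If it succeeds and $A_t=1$, the day is *informative*, and the return function is that of Proposition 8.
4. Otherwise the day is *neutral*, and the return function is $a\mapsto a_{i,+}+a_{i,-}$ for a uniform pair $i$.

The history records the centers, the flags $A_t$, the coins, the queries, and the vector $O$ or the index $i$. It determines everything the learner has observed. The learner's rule cancels in Bayes' formula, so this market does not depend on that rule. We may thus assume that the learner is deterministic. Its queries $a_t,a_t'$ are then $\mathcal H_{t-1}$-measurable.

**Regret.** Let $B$ be the expected number of rounds $t\le T_0$ with $\|a_t'\|_\infty>2$. On a neutral day the comparator has return one. A query with pair totals $s_i=a_{i,+}+a_{i,-}$ has expected regret
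$$
k^{-1}\sum_i(s_i-1-\log s_i)\ge0 .
$$
This is at least $(1-\log2)/k$ if some $s_i>2$. Neutral days therefore contribute at least $B/(8d)$.

For informative days we use Property 1. Proposition 7 gives $\mathbb E[A_{t-1}u_t^\top(a_t-m_t)]=0$. Moreover $|u_t^\top(a_t-m_t)|\le d$, and $A_t\ne A_{t-1}$ at most once. The same holds for $a_t'$. Hence
$$
\mathbb E[Regret_{T_0}(V)]\ge\frac B{8d}+c\,d^{-7/2}\,T_0\,\mathbb P(A_{T_0}=1)-1. \tag{11}
$$
If $B\ge d^{7/2}$, the required bound follows. Assume from now on that $B<d^{7/2}$.

**Information.** We expand $I(V;\mathcal H_{T_0})$ by the chain rule.

- By Proposition 7 with $m'=m_{t-1}$, the centers contribute at most $\mathbb E\|V-m_0\|^2/8=d/32$ in total.
- The flags contribute at most their joint entropy, which is at most $\log(T_0+1)$.
- The coins, the queries and the neutral days contribute nothing.
- The vector $O$ of round $t$ contributes at most $d^{-3}\,\mathbb E[A_t\,KL(P_V\|P_0)]$.

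Given $(\mathcal H_{t-1},m_t)$, the matrix $\Gamma$ is fixed and $u_t$ is sub-gaussian. Diagonalizing $\Gamma$ and using Minkowski's inequality, the conditional mean of $(u_t^\top\Gamma u_t)^2$ is at most $C(\mathrm{tr}\,\Gamma)^2$. Property 2 now yields
$$
I(V;\mathcal H_{T_0})\le\frac d{32}+\log(T_0+1)+\frac C{d^3}\Big(B\log^2d+T_0\frac{\log^8d}{d^2}\Big)\le0.07\,d
$$
for small $c_1$ and large $d$.

Fix $m\in\mathrm{conv}\,\mathcal V$. Independently, each pair contributes at least $1/2$ to $\|V-m\|^2$ with probability at least $1/2$. Hoeffding's inequality gives $\mathbb P(\|V-m\|^2<d/40)\le e^{-0.16d}$. On $\{A_{T_0}=0\}$, the history identifies a center this close to $V$, namely the one at which the flag dropped. By Fact B.2,
$$
\mathbb P(A_{T_0}=0)\le\frac{0.07d+\log2}{0.16d}\le\frac12 .
$$
In both cases (11) gives, for every learner,
$$
\mathbb E[Regret_{T_0}(V)]\ge c\,d^{5/2}/\log^8d. \tag{12}
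$$
Some fixed value of $V$ achieves at least this average. ∎

### A.5 Proof of Theorem 9

We may take $d=2k$, since the losses can ignore an extra coordinate. Put $q=d^{-7}$ and $J=\lfloor\log T/(100\log d)\rfloor\ge1$. Draw independent uniform sign vectors $v^0,\dots,v^{J-1}\in\{\pm1\}^k$. The comparator is $y^*=(x^*,(x^*)^2)\in\mathcal K_d$, where $x^*=\sum_{j<J}q^jv^j$ and the square is componentwise.

**Phase $j$.** Put $c_{i,\pm}=\sum_{l<j}q^lv_i^l\mp q^j\in[-2,2]$. For $y=(x,x')\in\mathcal K_d$, define the affine functions
$$
E_{i,\pm}(y)=\frac{x_i'-2c_{i,\pm}x_i+c_{i,\pm}^2}{4q^{2j}}\ \ge\ \frac{(x_i-c_{i,\pm})^2}{4q^{2j}},\qquad s(y)=\frac{\mathbf 1^\top E(y)}k\in\Big[\frac12,\,8q^{-2j}\Big].
$$
Then $E(y)/s(y)\in\mathcal S$. Let $V\in\mathcal V$ have coordinates $(1\pm v_i^j)/2$. Later phases move each $x_i^*$ by at most $2q^{j+1}$, so
$$
E(y^*)\ge(1-q)^2V,\qquad s(y^*)\le1+3q. \tag{13}
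$$

Let $\kappa=q^{2j+1}$. Each round is independently a *market round* with probability $\kappa/(1+\kappa)$. Its loss is $-\log(p^\top E(y))$, where $p\ge0$ is the next vector of price relatives of the market of Section A.4. That market has hidden portfolio $V$ and receives the queries $E(y)/s(y)$. In the other rounds the loss is $-\log(1-\kappa s(y))$. Both losses satisfy **(H2)** with $\alpha=1$. The phase ends after $T_0$ market rounds.

**Regret of a phase.** In a market round, the loss of a query $y$ is the portfolio loss of $E(y)/s(y)$ minus $\log s(y)$. The map $E$, the earlier phases and the non-market losses are independent of $v^j$. So the queries made in market rounds define a randomized portfolio learner, to which (12) applies.

The remaining loss of a query has conditional mean, in each round, at least
$$
\frac\kappa{1+\kappa}\big(s(y)-\log s(y)\big)\ge\frac\kappa{1+\kappa}.
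$$
By (13), the loss of $y^*$ in excess of the portfolio loss of $V$ has conditional mean at most $(1+Cq)\kappa/(1+\kappa)$. The phase lasts $T_0(1+\kappa)/\kappa$ rounds on average. Its expected regret is therefore at least
$$
c\,d^{5/2}/\log^8d-CqT_0,
$$
and $qT_0\le1$.

**The horizon.** The losses vanish after the last phase. The total length $N$ of the phases is a sum of $JT_0$ geometric variables with means at most $2d^{14J}$. Hence $\mathbb EN^2\le9J^2d^{12+28J}\le T$ and $\mathbb E(N-T)_+\le1$.

If $N>T$, complete the game by letting the learner play the center of the John ellipsoid after round $T$. In John position, $0=\frac1{d+1}y+\frac d{d+1}(-y/d)$ with $-y/d\in\mathcal K_d$. So this point has regret at most $\log(d+1)$ per round under **(H2)**.

The completed game has expected regret at least $cJd^{5/2}/\log^8d$, of which at most $\log(d+1)$ is incurred after round $T$. Fixing sign vectors that achieve at least the average proves the theorem. ∎

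## B Auxiliary results

**Fact B.1 (Log-concave variables; Borell, 1974).** Affine images of log-concave random vectors are log-concave. There is a universal constant $C_0$ such that every centered real log-concave variable $\xi$ satisfies $\mathbb E\xi^2\le C_0(\mathbb E|\xi|)^2$. If moreover $\mathbb E\xi^2\le1/C_0$, then $\log\mathbb Ee^\xi\le C_0\,\mathbb E\xi^2$.

**Fact B.2 (Fano's inequality).** Let $V$ and $\mathcal H$ be random variables, and let $\mathcal A_h$ be sets with $\mathbb P(V\in\mathcal A_h)\le e^{-a}$ for every fixed $h$, where $a>0$. Then
$$
\mathbb P(V\in\mathcal A_{\mathcal H})\le\frac{I(V;\mathcal H)+\log2}a .
$$
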